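# A Derivative-Free Descent Method for Nonmonotone Complementarity Problems and the Transpose-Free Complexity of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary points of the Fischer–Burmeister merit function solve the nonlinear complementarity problem (NCP) for large classes of nonmonotone mappings, but the derivative-free descent directions proposed for this function require monotonicity. We give a randomized method that does not, and whose number of function evaluations depends only polylogarithmically on the dimension $n$. It rests on a result about linear equations. Let $A$ be nonsingular and $\chi=\||A|\|_p\|A^{-1}\|_p$, which is the ordinary condition number for $p=1$ and $p=\infty$. After $\tilde O(\chi^2)$ products with $A$ and none with $A^T$, with high probability every system $Az=b$ can be solved to relative error $\epsilon$ with $O(\log(n/\epsilon))$ further products. For $p=2$ and $\chi^2\le n$, the order $\chi^2$ is optimal, while deterministic methods need $\Omega(\sqrt n)$ products even when $\chi\le3$. The resulting descent method uses no problem constants and converges linearly, almost surely, for every uniform P-function with a locally Lipschitz Jacobian. For Lipschitz uniform P-functions with a Lipschitz Jacobian, its expected number of evaluations is polynomial in $\log n$, $\log(1/\epsilon)$ and the problem constants in the maximum norm. A regularized version treats $P_*(\kappa)$-functions whose Jacobian is Lipschitz and has a bounded entrywise absolute value. The savings concern evaluations in exact arithmetic, not storage or running time.

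**Keywords.** Derivative-free method, nonlinear complementarity problem, uniform P-function, matrix-vector complexity, linear convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

The Fischer–Burmeister function [11] turns (1) into the equation $\Phi(x)=0$, where

$$\Phi_i(x)=\varphi(x_i,F_i(x)),\qquad \varphi(a,b)=a+b-\sqrt{a^2+b^2}. \tag{2}$$

The merit function $\frac12\|\Phi\|_2^2$ has no stationary points other than solutions if $F$ is a $P_0$-function. Its level sets are bounded if $F$ is a uniform P-function [10].

Derivative-free descent methods reduce such a merit function using values of $F$ alone. Geiger and Kanzow [12] and Jiang [16] gave globally convergent methods of this kind, and Mangasarian and Solodov [20] obtained a linear rate. Yamada, Yamashita and Fukushima [24] let the direction change together with the stepsize during backtracking. This gave linear convergence for strongly monotone problems without knowledge of the modulus.

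All these methods need monotonicity, although the stationarity theorem of [24] covers $P_0$-functions and its error bound covers uniform P-functions. The reason is that the gradient of the merit function involves the transposed Jacobian. Monotonicity fixes the sign of the corresponding term in the directional derivative, so that this term never has to be computed.

Without monotonicity, one evaluation of $F$ still approximates one product with the Jacobian, but not with its transpose. One may build the whole Jacobian from $n$ evaluations, or from fewer if it is sparse [7]. One may also use a Jacobian-free Newton–Krylov method [18], but Krylov methods can take $n$ steps on a permutation matrix [22].

The cost of working without the transpose has recently been studied in its own right [2]. Dereziński, Epperly and Meyer [9] proved that every transpose-free method needs $n/2$ products to solve some orthogonal systems. Chen, Epperly, Mahoney, Meyer and Urschel [5] concluded that other complexity parameters are required. Their bounds use the angle of an eigenvalue-free sector, whose reciprocal appears in the exponent of the condition number.

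We show that no spectral assumption is needed if conditioning is measured by

$$\chi_p(A)=\||A|\|_p\,\|A^{-1}\|_p,\qquad 1\le p\le\infty, \tag{3}$$

where $|A|$ is the entrywise absolute value. The numbers $\chi_1$ and $\chi_\infty$ are the usual condition numbers in those norms. The number $\chi_2$ equals the spectral condition number for nonnegative matrices, and is within a factor of three of it for Z-matrices. Our results are the following.

**(a)** If $\chi_p(A)\le\chi$ for some $p$, a randomized setup with $\tilde O(\chi^2)$ products with $A$ allows, with high probability, every system $Az=b$ to be solved with $O(\log(n/\epsilon))$ more products (Theorem 3.1).

**(b)** For $p=2$ and fixed accuracy, the transpose-free complexity is $\min\{n,\chi^2\}$ up to logarithmic factors, and randomization is indispensable (Theorem 5.1).

**(c)** A derivative-free descent method without problem-dependent parameters converges linearly for uniform P-functions with a locally Lipschitz Jacobian (Theorem 4.1 and Corollary 4.1). For affine $F$ with Lipschitz constant one and modulus $\mu$ in the maximum norm, it needs $\tilde O(\mu^{-4}\log(1/\epsilon))$ evaluations in expectation.

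**(d)** For solvable problems with a $P_*(\kappa)$-function, a Lipschitz Jacobian and $\||F'|\|_2\le1$, the expected number of evaluations is polynomial in $\kappa$, $1/\epsilon$, $\log n$ and a smoothness constant (Corollary 4.2).

We know of no earlier bounds for these classes that are polynomial in the conditioning and sublinear in $n$. The method recovers neither the Jacobian nor a gradient. Section 5 shows that this is impossible with so few products.

Several ingredients come from elsewhere. Improving a solver by running it on $Ax=0$ from random starting points is the idea of adaptive and bootstrap multigrid [3, 4]. Rows of $A$ are predicted by the $p$-norm algorithm of online regression [13, 17]. Corrections are chosen as in Blackwell's approachability theorem [1], with weights of the fixed-share type [14]. Learning preconditioners from products has been studied for symmetric matrices in [15]. The outer iteration is an inexact form of the semismooth Newton method [8], with the joint backtracking of direction and stepsize taken from [24].

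Section 2 collects preliminary facts. Section 3 develops the linear solver, and Section 4 the descent method. Section 5 gives lower bounds, and Section 6 discusses limitations.

We assume $n\ge2$ and write $F'$ for the Jacobian. Inequalities, maxima, minima and quotients of vectors are componentwise. The symbol $\circ$ denotes the componentwise product, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes absolute constants that may change from line to line. The notation $\tilde O$ suppresses powers of the logarithms of $n$ and of the displayed quantities.

## 2. Preliminaries

We shall treat two classes of nonmonotone mappings.

**Definition 2.1** *For $x,y\in R^n$, write $u=x-y$ and $v=F(x)-F(y)$.*

(a) *$F$ is a uniform P-function with modulus $\mu>0$ if $\max_iu_iv_i\ge\mu\|u\|_\infty^2$ for all $x,y$.*

(b) *$F$ is a $P_*(\kappa)$-function, where $\kappa\ge0$, if $u^Tv+4\kappa\sum_i\max\{u_iv_i,0\}\ge0$ for all $x,y$.*

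The version of (a) with the Euclidean norm, used in [24], implies ours with the same $\mu$. Class (b) extends the matrix class of [19], and $\kappa=0$ is monotonicity.

At the origin, where $\varphi$ is not differentiable, we set $\nabla\varphi(0,0)=(1,1)^T$.

**Lemma 2.1** *The following statements hold.*

(i) $(2-\sqrt2)|\min\{a,b\}|\le|\varphi(a,b)|\le(2+\sqrt2)|\min\{a,b\}|$.

(ii) *Both components of $\nabla\varphi$ lie in $[0,2]$, and their sum is at least $2-\sqrt2$.*

(iii) $\varphi(z+w)^2\le\varphi(z)^2+2\varphi(z)\nabla\varphi(z)^Tw+9\|w\|_2^2$ *for all $z,w\in R^2$.*

(iv) *$\min\{a,b\}-\min\{a',b'\}$ is a convex combination of $a-a'$ and $b-b'$.*

**Proof.** Part (i) is from [23], and (ii) and (iv) are elementary. The function $\varphi^2/2$ is continuously differentiable. Away from the origin its Hessian is $\nabla\varphi\nabla\varphi^T+\varphi\nabla^2\varphi$, whose norm is at most $(1+\sqrt2)^2+(1+\sqrt2)<9$. This gives (iii). □

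In the rest of this section, $\lambda$ is an integer with $\lambda\ge\max\{2,\ln n\}$. For a centered Gaussian vector $y$, possibly degenerate, let $\operatorname{sd}(y)$ be the vector of standard deviations of its components. Given independent copies $y^{(1)},\dots,y^{(4\lambda)}$, put

$$\operatorname{est}(y)_i=2\Big(\frac1{4\lambda}\sum_{k=1}^{4\lambda}(y_i^{(k)})^2\Big)^{1/2}.$$

**Lemma 2.2** *Let $y$ be a centered Gaussian vector.*

(i) *For every matrix $Q$ and every $p\in[1,\infty]$,*
$$\operatorname{sd}(Qy)\le|Q|\operatorname{sd}(y),\qquad \|\operatorname{sd}(Qy)\|_p\le\|Q\|_p\|\operatorname{sd}(y)\|_p.$$

(ii) *With probability at least $1-2e^{-\lambda}$, we have $\operatorname{sd}(y_i)\le\operatorname{est}(y)_i\le4\operatorname{sd}(y_i)$.*

(iii) *With probability at least $1-2e^{-\lambda}$, we have $|y_i|\le\sqrt{2\lambda}\operatorname{sd}(y_i)$.*

(iv) *If $M>0$ and $\operatorname{sd}(y_i)\le M$, then $E\exp(-y_i^2/M^2)\le\exp(-\operatorname{sd}(y_i)^2/(2M^2))$.*

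(v) *If $\operatorname{sd}(y_1)\operatorname{sd}(y_2)\le1$ and $|\gamma|\le1/4$, then $Ee^{\gamma y_1y_2}\le1+\gamma E[y_1y_2]+9\gamma^2$.*

**Proof.** Let $\xi$ be standard normal. The first inequality in (i) is the triangle inequality in $L^2$, and it implies the second for $p=\infty$. For finite $p$, use $E\|y\|_p^p=E|\xi|^p\,\|\operatorname{sd}(y)\|_p^p$.

The mean of $m$ independent copies of $\xi^2$ is at most $a<1$, or at least $a>1$, with probability at most $(ae^{1-a})^{m/2}$. Taking $m=4\lambda$ and $a=1/4,\,4$ proves (ii). Part (iii) is the Gaussian tail bound. For (iv), put $a=\operatorname{sd}(y_i)^2/M^2\le1$. The expectation equals $(1+2a)^{-1/2}\le e^{-a/2}$.

In (v), we have $|y_1y_2|\le(\xi_1^2+\xi_2^2)/2$ for two possibly dependent standard normal variables. By convexity,
$$E\big[(y_1y_2)^2e^{|y_1y_2|/4}\big]\le E\big[\xi^4e^{\xi^2/4}\big]=3\cdot2^{5/2}<18.$$
Now use $e^z\le1+z+\frac12z^2e^{|z|}$. □

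Let $\psi(\theta)=\frac12\|\theta\|_\lambda^2$ on $R^n$. It is well known that $\nabla\psi$ is $(\lambda-1)$-Lipschitz from $\|\cdot\|_\lambda$ to the dual norm, and that the dual norm of $\nabla\psi(\theta)$ is $\|\theta\|_\lambda$. Since $n^{1/\lambda}\le e$,

$$\psi(\theta+h)\le\psi(\theta)+\nabla\psi(\theta)^Th+\tfrac12e^2\lambda\|h\|_\infty^2,\qquad \|\nabla\psi(\theta)\|_1\le e\|\theta\|_\lambda. \tag{4}$$

The next lemma is the standard loss bound of [13, 17], with two examples in each round.

**Lemma 2.3** *Let $a\in R^n$, $\theta^1=0$ and $\eta=1/(500\lambda^2)$. For $t=1,\dots,T$, let $y^t,z^t$ be any vectors of maximum norm at most $\sqrt{32\lambda}$, and set*

$$v_t=(a-\nabla\psi(\theta^t))^Ty^t,\qquad w_t=(a-\nabla\psi(\theta^t))^Tz^t,\qquad \theta^{t+1}=\theta^t+\eta(v_ty^t+w_tz^t).$$

*Then $\sum_t(v_t^2+w_t^2)\le500\lambda^2\|a\|_1^2$, and $\|\nabla\psi(\theta^t)\|_1\le6\|a\|_1$ for $t\le T+1$.*

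**Proof.** Put $V(\theta)=\psi(\theta)-a^T\theta$. By (4),
$$V(\theta^{t+1})-V(\theta^t)\le(-\eta+32e^2\lambda^2\eta^2)(v_t^2+w_t^2)\le-\tfrac\eta2(v_t^2+w_t^2).$$
Also $V(0)=0$ and $V(\theta)\ge\frac12\|\theta\|_\lambda^2-\|a\|_1\|\theta\|_\lambda\ge-\frac12\|a\|_1^2$. Summation proves the first assertion. Since $V(\theta^t)\le0$, we have $\|\theta^t\|_\lambda\le2\|a\|_1$, and (4) gives the second. □

## 3. A Transpose-Free Linear Solver and Its Properties

Throughout this section, $A$ is a nonsingular $n\times n$ matrix, and a *product* is an evaluation of $v\mapsto Av$.

Suppose that the error $x$ of a solver is a centered Gaussian vector that we can sample. We seek an explicit matrix $P$ that approximately recovers $x$ from its residual $r=Ax$. To find it, we maintain a model $B_t$ of $A$ and use $B_t^T$ in place of the unavailable transpose. The model need not approach $A$. It only has to predict the products of $A$ with the errors and with the proposed corrections.

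In the following algorithm, $s^t$, $g^t$ and $d^t$ are linear functions of $r$, stored as explicit matrices. Each use of $\operatorname{est}$ draws new samples of $x$ and computes their residuals.

**Algorithm 3.1**

*Step 1.* Given a sampler for $x$ and integers $T\ge1$ and $\lambda\ge\max\{2,\ln n\}$, put $\gamma=1/(4\sqrt T)$ and $\eta=1/(500\lambda^2)$. Draw $q$ uniformly from $[-1,1]^n$ and set
$$R=\operatorname{est}(x)+n^{-2}\mathbf 1,\qquad c_i^0=(A(R\circ q))_i^2.$$
Set $s^1=0$, $\omega^1=\mathbf 1$, $\theta_1^1=\dots=\theta_n^1=0\in R^n$ and $t=1$.

*Step 2.* Let $B_t$ be the matrix whose $i$th row is $\nabla\psi(\theta_i^t)/R$. Define, in this order,
$$c^t=\max\{c^{t-1},\,5\operatorname{est}(s^t)\circ(|B_t|R)\},\qquad g^t=B_t^T\frac{\omega^t\circ s^t}{c^t},$$
$$d^t=\frac{4R\circ g^t}{\operatorname{est}(g^t)+\mathbf 1/R},\qquad s^{t+1}=s^t+r-B_td^t.$$

*Step 3.* Draw a new sample $x$, and evaluate at this sample
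$$u^t=B_t(x-d^t),\qquad v^t=(A-B_t)x,\qquad w^t=(A-B_t)d^t,\qquad Y^t=\frac{s^t\circ u^t}{c^t}.$$
Using these values, set for each $i$
$$\theta_i^{t+1}=\theta_i^t+\eta\,\frac{v_i^tx+w_i^td^t}{R},\qquad \omega_i^{t+1}=1+\omega_i^t\exp(\gamma Y_i^t).$$

*Step 4.* If $t<T$, increase $t$ by one and go to Step 2. Otherwise return the matrix $P$ defined by $Pr=\frac1T\sum_{t=1}^Td^t$.

Since $A$ has no zero row, $c^0>0$ almost surely. The algorithm uses $O(\lambda T)$ samples and $O(\lambda T)$ products.

Below, $\operatorname{sd}$ and $E_x$ refer to an independent copy of $x$, with all computed matrices and weights held fixed. The following componentwise estimate is the central step of the paper.

**Lemma 3.1** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-20nT^2e^{-\lambda}$, the output of Algorithm 3.1 satisfies*

$$\operatorname{sd}\big(A(I-PA)x\big)\le\frac{C_1\lambda}{\sqrt T}\,|A|\big(4\operatorname{sd}(x)+n^{-2}\mathbf 1\big). \tag{5}$$

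**Proof.** Put $S=|A|R>0$. Call round $t$ *regular* if two conditions hold:

- all estimates made up to and including its Step 2 satisfy the bounds in Lemma 2.2 (ii);
- in Step 3 of every earlier round, the sampled values of $|x|$ and $|d|$ were at most $\sqrt{32\lambda}\,R$.

Regularity of round $t$ is determined before the sample in its Step 3 is drawn.

In a regular round, $\operatorname{sd}(x)\le R$ and $\operatorname{sd}(d^t)\le4R$. Apply Lemma 2.3 to the earlier rounds, with target $(A_{ij}R_j)_{j=1}^n$ and examples $x/R$ and $d/R$. The target has $\ell_1$-norm $S_i$, so $|B_t|R\le6S$. Therefore, in a regular round,

$$\operatorname{sd}(u^t)\le5|B_t|R\le30S,\qquad \operatorname{sd}(v^t)\le7S,\qquad \operatorname{sd}(w^t)\le28S. \tag{6}$$

Let $\mathcal E$ be the event that all rounds are regular and the sample bounds also hold in round $T$. There are $2T+1$ vector estimates and $2T$ vector sample bounds. Considering the first one that fails, we see from Lemma 2.2 (ii) and (iii) that $\mathcal E$ has probability at least $1-10nTe^{-\lambda}$.

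*The prediction errors.* Fix $i$ and let $M=28S_i$. By (6) and Lemma 2.2 (iv), the variable
$$\exp\Big(M^{-2}\sum_{t\text{ regular}}\big(\tfrac12\operatorname{sd}(v_i^t)^2-(v_i^t)^2\big)\Big)$$
has expectation at most one. Here $(v_i^t)^2$ is the square of the sampled value. Thus, outside an event of probability $e^{-\lambda}$, we have on $\mathcal E$
$$\sum_t\operatorname{sd}(v_i^t)^2\le2\sum_t(v_i^t)^2+2\lambda M^2\le C\lambda^2S_i^2,$$
where the last inequality is Lemma 2.3. The same argument applies to $w_i^t$. By the Cauchy–Schwarz inequality, outside an event of probability $2ne^{-\lambda}$ we have on $\mathcal E$

$$\sum_{t=1}^T\big(\operatorname{sd}(v^t)+\operatorname{sd}(w^t)\big)\le C\lambda\sqrt T\,S. \tag{7}$$

*The choice of the correction.* Write $\bar Y_i^t=E_xY_i^t$ and $\sigma_j=\operatorname{sd}(g_j^t)$. In a regular round, $E_x[g_j^tx_j]\le R_j\sigma_j$ and $\operatorname{est}(g^t)_j\le4\sigma_j$. Hence

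$$\sum_i\omega_i^t\bar Y_i^t=E_x\big[(g^t)^T(x-d^t)\big]\le\sum_j\Big(R_j\sigma_j-\frac{4R_j\sigma_j^2}{4\sigma_j+1/R_j}\Big)=\sum_j\frac{\sigma_j}{4\sigma_j+1/R_j}\le\frac n4. \tag{8}$$

Moreover, $\operatorname{sd}(s_i^t)\operatorname{sd}(u_i^t)\le c_i^t$ by (6). Lemma 2.2 (v) gives

$$E_x\exp(\pm\gamma Y_i^t)\le1\pm\gamma\bar Y_i^t+9\gamma^2. \tag{9}$$

*Passing to individual rows.* Let $W_t=\sum_i\omega_i^t$. Let $\iota_t$ be the indicator that round $t$ is regular, with $\iota_0=1$. Since $\iota_t\le\iota_{t-1}$, (8) and (9) imply
$$E[\iota_tW_{t+1}]\le(1+9\gamma^2)E[\iota_{t-1}W_t]+2n.$$
We have $W_1=n$ and $(1+9\gamma^2)^T<2$, so $E[\iota_tW_{t+1}]\le6nT$. Outside an event of probability $6nT^2e^{-\lambda}$, all weights are therefore at most $e^\lambda$ on $\mathcal E$. The update in Step 3 gives $\omega_i^{t+1}\ge\exp(\gamma\sum_{k=m}^tY_i^k)$ for every $m\le t$. Thus

$$\gamma\sum_{k=m}^tY_i^k\le\lambda\qquad\text{for all } i\text{ and }1\le m\le t\le T. \tag{10}$$

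Next use (9) with the minus sign. For fixed $i,m,t$, the exponential of the sum of $\gamma\bar Y_i^k-\gamma Y_i^k-9\gamma^2$ over the regular rounds $k\in[m,t]$ has expectation at most one. Outside a further event of probability $nT^2e^{-\lambda}$, all these sums are at most $\lambda$. Combining this with (10) and $9\gamma^2T<1$, we obtain

$$\sum_{k=m}^t\bar Y_i^k\le12\lambda\sqrt T\qquad\text{for all } i\text{ and }1\le m\le t\le T. \tag{11}$$

The excluded events have total probability at most $20nT^2e^{-\lambda}$. Assume that none of them occurs.

*The accumulated residual.* Fix $i$ and let $\bar s=\max_{t\le T+1}\operatorname{sd}(s_i^t)$. The sequence $c_i^t$ is positive and nondecreasing, and $c_i^t\le S_i^2+120\bar sS_i$. Summation by parts in (11) gives, for each $t$,

$$\sum_{k=1}^tE_x[s_i^ku_i^k]=\sum_{k=1}^tc_i^k\bar Y_i^k\le12\lambda\sqrt T\,(S_i^2+120\bar sS_i). \tag{12}$$

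As linear functions of $x$, we have $s^{k+1}=s^k+u^k+v^k$. Consequently,
$$\operatorname{sd}(s_i^{k+1})^2\le\operatorname{sd}(s_i^k)^2+2E_x[s_i^ku_i^k]+2\bar s\operatorname{sd}(v_i^k)+(37S_i)^2.$$
Summing and using (7) and (12), we find
$$\bar s^2\le C\lambda\sqrt T\,(S_i^2+\bar sS_i)+CTS_i^2.$$
Hence $\bar s\le C\lambda\sqrt T\,S_i$. Finally,
$$T\,A(x-Pr)=\sum_{t=1}^T(r-Ad^t)=s^{T+1}-\sum_{t=1}^Tw^t.$$
The bound on $\bar s$, together with (7) and $R\le4\operatorname{sd}(x)+n^{-2}\mathbf 1$, proves (5). □

Since $P$ is linear, the corrected error is again Gaussian, and the construction can be repeated. After $O(\log n)$ repetitions, the error from a random start is so small that the error from every start is contracted.

**Algorithm 3.2**

*Step 1.* Given $\chi\ge1$ and $\delta\in(0,1/2)$, put $N=\lceil\log_2(4n^2)\rceil$. Let $\lambda\ge2$ be the smallest integer for which $T=\lceil(8C_1\lambda\chi)^2\rceil$ satisfies $20nT^2e^{-\lambda}\le\delta/N$.

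*Step 2 (setup).* Put $X_0=I$. For $k=1,\dots,N$, apply Algorithm 3.1 to $x=X_{k-1}\xi$, where $\xi$ is standard Gaussian. Call the output $P_k$, and define $X_k=(I-P_kA)X_{k-1}$. The matrices $X_k$ are not formed. A sample of $X_k\xi$ is computed with $k$ products.

*Step 3 (solution).* Given $b$ and $\epsilon\in(0,1)$, start from $z=0$ and perform the sweep
$$z:=z+P_k(b-Az),\qquad k=1,\dots,N,$$
a total of $\lceil\ln(1/\epsilon)/\ln(2\sqrt n)\rceil$ times. Return $z$.

**Theorem 3.1** *Suppose that $\chi_p(A)\le\chi$ for some $p\in[1,\infty]$. The setup in Algorithm 3.2 uses*
$$O\big(\chi^2\log^3(n\chi/\delta)\,\log^2n\big)$$
*products. With probability at least $1-\delta$, the following holds for all $b\in R^n$ and $\epsilon\in(0,1)$: Step 3 uses $O(\log(n/\epsilon))$ products and returns $z$ with*
$$\|z-A^{-1}b\|_p\le\epsilon\|A^{-1}b\|_p.$$
*The number of other operations is polynomial in $n$, $\chi$, $\log(1/\delta)$ and $\log(1/\epsilon)$.*

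**Proof.** With probability at least $1-\delta$, inequality (5) holds in all $N$ stages. Put $a_k=\|\operatorname{sd}(X_k\xi)\|_p$, so that $a_0\le n$. By Lemma 2.2 (i) and (5),
$$a_k\le\|A^{-1}\|_p\|\operatorname{sd}(AX_k\xi)\|_p\le\frac{C_1\lambda\chi}{\sqrt T}\Big(4a_{k-1}+\frac1n\Big)\le\frac{a_{k-1}}2+\frac1{8n}.$$
Thus $a_N\le n2^{-N}+1/(4n)\le1/(2n)$. The components of $\operatorname{sd}(X_N\xi)$ are the Euclidean norms of the rows of $X_N$. Therefore, for every $y$,
$$\|X_Ny\|_p\le a_N\|y\|_2\le\frac{\|y\|_p}{2\sqrt n}.$$
Each sweep multiplies $z-A^{-1}b$ by $X_N$, which proves the error bound.

We have $\lambda=O(\log(n\chi/\delta))$. The setup uses $O(N^2\lambda T)$ products, and a sweep uses $N$. Each round of Algorithm 3.1 takes polynomially many other operations. This gives the stated counts. □

The algorithm does not need to know $p$. For nonlinear problems its products will be difference quotients, so we also need a perturbation result. A crude one suffices, because the size of the increment does not affect the number of evaluations.

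**Lemma 3.2** *There is an absolute constant $C_2$ with the following property. Let $\tau\ge2$ be an upper bound for $\||A|\|_p$, $\|A^{-1}\|_p$ and $\chi_p(A)$, and let $\|b\|_p=1$. Run Algorithm 3.2 with*

$$\chi=\tau,\qquad \delta=1/64,\qquad \epsilon=1/(8\tau), \tag{13}$$

*and suppose that each product $Av$ has an error of $p$-norm at most $\zeta\|v\|_p$, where $\zeta=2^{-(n\tau)^{C_2}}$. Then, with probability at least $15/16$, the output satisfies $\|Az-b\|_p\le1/4$.*

**Proof.** We compare the run with the exact run that uses the same random numbers. Let $Q$ denote quantities of the form $(n\tau)^C$, where $C$ does not depend on $C_2$. Each of the following events has probability at least $63/64$:

- none of the events excluded in the proof of Lemma 3.1 occurs in any stage;
- all standard normal variates have modulus at most $Q$;
- $c^0\ge Q^{-1}\mathbf 1$ in every stage.

For the third event, $AA^{-1}=I$ shows that each row of $A$ has an entry of modulus at least $1/(n\tau)$. Since $R\ge n^{-2}\mathbf 1$, the density of $(A(R\circ q))_i$ is at most $n^3\tau$. A union bound now applies.

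Assume that all three events occur. In the exact run, the entries of $R$, $B_t$, $\theta_i^t$ and $\omega^t$ are bounded by $Q$. All denominators are at least $1/Q$, and all arguments of the exponential are at most $\lambda$. If $m_t$ is the norm of the matrix representing $s^t$, then $m_{t+1}\le Qm_t+1$. It follows that every number computed is bounded by $2^Q$.

The run consists of at most $Q$ operations: arithmetic operations, maxima, absolute values, Euclidean norms, exponentials, evaluations of $\nabla\psi$, and products. Each is $2^Q$-Lipschitz within distance $2^{-Q}$ of its exact arguments. By induction over the operations, for sufficiently large $C_2$ the two runs differ by at most $2^Q\zeta\le1/(8\tau)$ in the $p$-norm. The exact output has residual at most $\chi_p(A)\epsilon\le1/8$, so the perturbed output has residual at most $1/4$. □

## 4. A Descent Method and Linear Convergence

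Fix $p\in[2,\infty]$ and write $\|\cdot\|=\|\cdot\|_p$. We use the merit function $\Psi(x)=\frac12\|\Phi(x)\|^2$. Let $x^0$ be the initial point, and put
$$\rho_0=\|\Phi(x^0)\|,\qquad \mathcal L=\{x:\Psi(x)\le\Psi(x^0)\}.$$

**Assumption 4.1** *There are constants $L\ge1$, $H\ge0$ and $\beta\ge1$ such that*
$$\||F'(y)|\|\le L,\qquad \|F'(y)-F'(x)\|\le H\|y-x\|,\qquad \|(I-D+DF'(x))^{-1}\|\le\beta$$
*whenever $x\in\mathcal L$, $\|y-x\|\le\rho_0$, and $D$ is diagonal with entries in $[0,1]$.*

For affine $F$, the best $\beta$ is the error bound constant of Chen and Xiang [6]. We measure conditioning by

$$K=\beta\,(L^2+H\rho_0)^{1/2}. \tag{14}$$

Let $D_a(x)$ and $D_b(x)$ be the diagonal matrices formed from the two components of $\nabla\varphi(x_i,F_i(x))$, and set
$$A(x)=D_a(x)+D_b(x)F'(x).$$

**Lemma 4.1** *Suppose that Assumption 4.1 holds and $x\in\mathcal L$. Then $\||A(x)|\|\le4L$ and $\|A(x)^{-1}\|\le2\beta$. Moreover, if*
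$$\|A(x)d+\Phi(x)\|\le\tfrac14\|\Phi(x)\|,\qquad 0<\alpha\le(18K)^{-2},$$
*then*

$$\|\alpha d\|\le\|\Phi(x)\|,\qquad \Psi(x+\alpha d)\le(1-\alpha)\Psi(x). \tag{15}$$

**Proof.** We omit the argument $x$. With $D=(D_a+D_b)^{-1}D_b$, we have $A=(D_a+D_b)(I-D+DF')$. The matrix bounds follow from Lemma 2.1 (ii). They give $\|d\|\le3\beta\|\Phi\|$, and hence the first inequality in (15).

Put
$$s=\alpha d,\qquad e=Ad+\Phi,\qquad \Delta=F(x+s)-F(x),\qquad f=\Delta-F's.$$
Then $\|\Delta\|\le L\|s\|$ and $\|f\|\le\frac H2\|s\|^2$. By Lemma 2.1 (ii) and (iii),
$$\Phi_i(x+s)^2\le(1-2\alpha)\Phi_i^2+2\alpha|\Phi_ie_i|+4|\Phi_if_i|+9(s_i^2+\Delta_i^2).$$
Take the $\ell_{p/2}$-norm and apply the triangle and Hölder inequalities. This gives
$$\|\Phi(x+s)\|^2\le\big(1-\tfrac32\alpha\big)\|\Phi\|^2+(2H\rho_0+18L^2)\|s\|^2\le\big(1-\tfrac32\alpha+162K^2\alpha^2\big)\|\Phi\|^2.$$
Since $162K^2\alpha\le1/2$, the second inequality in (15) follows. □

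The constant $K$ is not available in practice. We therefore let one backtracking parameter control the stepsize, the difference increment and the effort spent on the direction.

**Algorithm 4.1**

*Step 1.* Choose $x^0\in R^n$ and $\epsilon\in[0,1/2]$, and set $k=0$.

*Step 2.* Put $\rho_k=\|\Phi(x^k)\|$. Terminate if $\rho_k\le\epsilon\rho_0$. Otherwise set $\tau=2$.

*Step 3.* Put $\alpha=\tau^{-2}$ and $h=2^{-(n\tau)^{C_2}}\alpha\rho_k$. Run Algorithm 3.2 with the parameters (13) and $b=-\Phi(x^k)/\rho_k$. As the product with a vector $v\ne0$, use
$$D_a(x^k)v+\frac{\|v\|}{h}D_b(x^k)\Big(F\big(x^k+hv/\|v\|\big)-F(x^k)\Big),$$
and use zero for $v=0$. Let $d=\rho_kz$, where $z$ is the output. If a division by zero occurs, let $d=0$.

*Step 4.* If (15) holds at $x=x^k$, set $x^{k+1}=x^k+\alpha d$, increase $k$ by one and go to Step 2. Otherwise double $\tau$ and go to Step 3.

**Theorem 4.1** *Suppose that Assumption 4.1 holds. Then every iteration of Algorithm 4.1 is almost surely finite, and the following statements hold.*

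(a) *If $\epsilon>0$, the algorithm returns $x$ with $\|\Phi(x)\|\le\epsilon\|\Phi(x^0)\|$ after an expected number*
$$O\big(K^4\log^5(nK)\log(1/\epsilon)\big)$$
*of evaluations of $F$.*

(b) *If $\epsilon=0$, then almost surely the iterates either reach a solution of the NCP or converge R-linearly to one.*

**Proof.** All iterates lie in $\mathcal L$. Consider a trial with $\tau\ge18K$. By Lemma 4.1, $\tau$ bounds $\||A(x^k)|\|$, $\|A(x^k)^{-1}\|$ and their product. We have $h\le\rho_0$ and $H\rho_k\le K^2\le\tau^2$. Thus the difference quotient in Step 3 differs from $A(x^k)v$ by at most
$$Hh\|v\|\le2^{-(n\tau)^{C_2}}\|v\|.$$
By Lemmas 3.2 and 4.1, the trial is accepted with probability at least $15/16$, conditionally on the past.

Let $\tau_*$ be the power of two in $[18K,36K)$. An iteration reaches the value $2^j\tau_*$ with conditional probability at most $16^{-j}$. A trial costs $O(\tau^2\log^5(n\tau))$ evaluations. Hence each iteration is almost surely finite, with conditional expected cost $O(K^2\log^5(nK))$.

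With conditional probability at least $15/16$, an iteration ends with $\tau\le\tau_*$. It then multiplies $\Psi$ by at most $1-(36K)^{-2}$. No iteration increases $\Psi$. The algorithm terminates after at most $J=\lceil2(36K)^2\ln(1/\epsilon)\rceil$ iterations with $\tau\le\tau_*$, so the expected number of all iterations is at most $16J/15$. Summing the conditional expected costs proves (a).

For (b), keep the sequence constant after termination. The preceding argument gives
$$E\Psi(x^k)\le\sigma^k\Psi(x^0),\qquad \sigma=1-\tfrac12(36K)^{-2}.$$
For $\sigma<\bar\sigma<1$, the series $\sum_k\bar\sigma^{-k}\Psi(x^k)$ has finite expectation. Thus $\rho_k\to0$ R-linearly almost surely. Since $\|x^{k+1}-x^k\|\le\rho_k$, the iterates converge R-linearly, and their limit is a zero of $\Phi$. □

We now apply this theorem to the classes in Definition 2.1. The estimate of $\beta$ in the first corollary follows the argument of Mathias and Pang [21].

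**Corollary 4.1** *Let $F$ be a uniform P-function with modulus $\mu$.*

(a) *If $F'$ is locally Lipschitz, the conclusions of Theorem 4.1 hold for every $x^0$, with some finite $K$.*

(b) *Let $p=\infty$. If $F$ is $L$-Lipschitz with $L\ge1$, and $F'$ is $H$-Lipschitz, one may take*
$$K=\frac L\mu\,(L^2+H\rho_0)^{1/2}.$$
*The output then satisfies $\|x-x^*\|_\infty\le2(L/\mu)\epsilon\rho_0$, where $x^*$ is the solution.*

**Proof.** Suppose that $u\ne0$ and $v$ satisfy $\max_iu_iv_i\ge\mu\|u\|_\infty^2$ and $\|v\|_\infty\le L\|u\|_\infty$, with $L\ge1$. At a maximizing index, $u_i$ and $v_i$ have the same sign, and both have modulus at least $(\mu/L)\|u\|_\infty$. Hence

$$\|(I-D)u+Dv\|_\infty\ge(\mu/L)\|u\|_\infty \tag{16}$$

for every diagonal $D$ with entries in $[0,1]$. Differentiating the inequality in Definition 2.1 (a) shows that (16) applies to $v=F'(x)u$ whenever $\|F'(x)\|_\infty\le L$.

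In (a), the set $\mathcal L$ is compact [10]. Assumption 4.1 then follows from (16), compactness and the equivalence of norms.

In (b), we have $\||F'|\|_\infty=\|F'\|_\infty\le L$, and (16) allows $\beta=L/\mu$. For the error bound, apply (16) to $u=x-x^*$ and $v=F(x)-F(x^*)$. Lemma 2.1 (iv) and (i) give
$$(\mu/L)\|x-x^*\|_\infty\le\|\min\{x,F(x)\}\|_\infty\le2\|\Phi(x)\|_\infty.\qquad\square$$

**Corollary 4.2** *Let $p=2$. Suppose that $F$ is a $P_*(\kappa)$-function, $\||F'(x)|\|\le1$ for all $x$, and $F'$ is $H$-Lipschitz. Let $x^*$ solve the NCP, and put $r_0=\|x^0-x^*\|$. For $\epsilon\in(0,1)$, set*
$$c=3(1+4\kappa),\qquad \nu=\epsilon/(3c),\qquad F_\nu(x)=F(x)+\nu(x-x^0).$$
*Algorithm 4.1, applied to $F_\nu$ with tolerance $\nu/14$, returns $x$ with $\|\min\{x,F(x)\}\|\le\epsilon r_0$. The expected number of evaluations is*
$$\tilde O\big((1+\kappa)^8(1+Hr_0)^2\epsilon^{-4}\big).$$

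**Proof.** Let $u,v$ satisfy the inequality in Definition 2.1 (b), with $\|v\|\le\|u\|$. Put $y=v+\nu u$ and $w=(I-D)u+Dy$, where $D$ is diagonal with entries in $[0,1]$. Since $w_i$ lies between $u_i$ and $y_i$, we have $(u_i-w_i)(y_i-w_i)\le0$. Therefore
$$u_iv_i+\nu u_i^2=u_iy_i\le|w_i|(|u_i|+|y_i|).$$
Sum over $i$, and use the $P_*(\kappa)$ inequality and $\|y\|\le2\|u\|$. This gives

$$\nu\|u\|^2\le(1+4\kappa)\sum_i|w_i|(|u_i|+|y_i|)\le c\|w\|\|u\|. \tag{17}$$

By differentiation, (17) applies to $v=F'(x)u$. Thus $F_\nu$ satisfies Assumption 4.1 with $L=2$ and $\beta=c/\nu$. Lemma 2.1 (i) and (iv) give $\rho_0\le2(2+\sqrt2)r_0\le7r_0$. Hence $K\le3c^2(4+7Hr_0)^{1/2}/\epsilon$, and Theorem 4.1 gives the count.

At the output, $z=\min\{x,F_\nu(x)\}$ satisfies $\|z\|\le\nu r_0$. Take $u=x-x^*$ and $v=F(x)-F(x^*)$. By Lemma 2.1 (iv), for a suitable $D$ we have $w=z-\nu D(x^*-x^0)$. So (17) yields $\|x-x^*\|\le2cr_0$. Finally,
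$$\|\min\{x,F(x)\}\|\le\|z\|+\nu\|x-x^0\|\le(2c+2)\nu r_0\le\epsilon r_0.\qquad\square$$

## 5. Lower Bounds

In this section, a method may choose its products adaptively and use unlimited computation. It *succeeds* if it returns $z$ with $\|z-A^{-1}b\|_2\le\frac12\|A^{-1}b\|_2$.

We use the following result [9, Theorem 3.3]. There is an integer $m_0$ such that, if $m\ge m_0$ and $U$ is a Haar-distributed orthogonal matrix of order $m$, every transpose-free method that finds $z$ with $\|Uz-e_1\|_2\le1/2$ with probability at least $2/3$ needs $\lceil m/2\rceil$ products.

**Theorem 5.1**

(a) *Let $m=\min\{n,\lfloor\chi^2\rfloor\}\ge m_0$. A randomized method that succeeds with probability at least $2/3$ whenever $\chi_2(A)\le\chi$ needs at least $m/2$ products. Conversely, $\min\{n,\tilde O(\chi^2)\}$ products suffice.*

(b) *A deterministic method that succeeds for all orthogonal $A$ with $\chi_2(A)\le3$ needs at least $\lfloor\sqrt n\rfloor-1$ products.*

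**Proof.** For (a), take $A=U\oplus I_{n-m}$ and $b=e_1$. Since $\||U|\|_2\le\|U\|_F=\sqrt m$, we have $\chi_2(A)\le\chi$. Each product with $A$ is simulated by one with $U$, and the error equals the residual in norm. The quoted result gives the lower bound. For the upper bound, either use Theorem 3.1 or read all $n$ columns.

For (b), let $m=\lfloor\sqrt n\rfloor\ge2$, and fix $m$ disjoint blocks of $m$ coordinates. For unit vectors $u_k$ supported on block $k$, define
$$A=I+\sum_{k=1}^m(u_{k+1}-u_k)u_k^T,\qquad u_{m+1}=u_1.$$
This matrix permutes the $u_k$ cyclically and fixes their orthogonal complement, so it is orthogonal. The vectors $|u_k|$ are also orthonormal, and hence $\||A|\|_2\le3$. Fix $u_1$ and let $b=u_1$, so that $A^{-1}b=u_m$.

Suppose that a method uses at most $m-2$ products. After padding, denote its queries by $v_1,\dots,v_{m-2}$ and its output by $v_{m-1}$. When $v_t$ is announced, choose $u_{t+1}$ orthogonal to $v_1,\dots,v_t$. This is possible because $t<m$. The later choices make $u_k^Tv_t=0$ for all $k>t$. Therefore the answer
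$$v_t+\sum_{k\le t}(u_{k+1}-u_k)u_k^Tv_t$$
agrees with the final matrix. The output is orthogonal to $u_m$, so its error is at least one. □

**Remark 5.1** Theorem 3.1 cannot be obtained by approximating $A$ or its transpose. Let $A=I+e_1v^T$, where $v_1=0$ and the other components of $v$ are independent normal variables with mean zero and variance $1/n$. This is a P-matrix with $\chi_2(A)\le(1+\|v\|_2)^2$, which is bounded with high probability. Each product reveals one linear functional of $v$. After $k$ adaptive products, the component of $v$ orthogonal to the measured directions retains its Gaussian distribution. Every estimate of $A^Te_1=e_1+v$ thus has mean squared error at least $(n-1-k)/n$. Hence one accurate gradient of $\frac12\|Az-e_1\|_2^2$ costs $\Omega(n)$ products, although its minimizer is found with polylogarithmically many.

## 6. Concluding Remarks

We have shown that the condition numbers (3) control the number of forward products needed to solve a linear system, up to logarithmic factors in the dimension. As a consequence, derivative-free descent for the Fischer–Burmeister reformulation extends from strongly monotone mappings to uniform P-functions with a locally Lipschitz Jacobian, without building that Jacobian.

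The results have three limitations. First, the algorithms store dense $n\times n$ matrices and have large constants, so we claim no saving in arithmetic over direct methods. Second, the increment used for nonlinear $F$ is exponentially small, and we have not treated noisy evaluations. For affine $F$, any increment gives exact products. Third, optimality is proved only for linear systems with $p=2$. The best exponent of $\chi_\infty$ in Theorem 3.1 and the best exponent of $K$ in Theorem 4.1 remain open.
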